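# Fixed-Rank Convex Maximization over Symmetric Sets of Fixed Degree: High Accuracy in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-rank convex maximization over a permutation-invariant set is known to be polynomially solvable if it can be solved on every fixed support. For nonlinear sets, that subproblem can be as hard as the original one. We remove this assumption for subsets of a box cut out by any number of weak symmetric polynomial inequalities of fixed degree, and more generally by closed semialgebraic constraints on a fixed number of sums $\sum_i g(x_i)$, where each $g$ is a bounded semialgebraic function of fixed complexity. For semialgebraic convex objectives of fixed rank, we find a point within $\varepsilon$ of an exactly feasible, $\varepsilon$-optimal solution in time polynomial in the input size and $\log(1/\varepsilon)$. The same holds for symmetric matrices whose eigenvalues obey such constraints. The proof extends the degree principle for symmetric polynomials to nonsymmetric objectives, and establishes an error bound whose exponent is independent of the dimension. Applications include global projection onto nonconvex $\ell_\beta$ balls and fixed-rank $\ell_\beta$-constrained PCA, for fixed rational $\beta$.

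## 1 Introduction

We consider the problem

$$z^*=\max\{f(Ax): x\in\mathcal X\},\tag{1}$$

where $A\in\mathbb Q^{r\times n}$, the function $f:\mathbb R^r\to\mathbb R$ is convex, the rank $r$ is fixed, and $\mathcal X\subseteq\mathbb R^n$ is invariant under permutations of the coordinates.

Han, Li and Li [13] reduce (1) to polynomially many problems with prescribed support, and assume that these can be solved in polynomial time. This works when the difficulty lies in choosing the support, as in sparse PCA. If $\mathcal X$ is the $\ell_4$ sphere, or the set of vectors with prescribed variance, skewness and kurtosis, the optimum typically has full support. The assumption then restates the problem.

These examples also require a different notion of solution. Let $v_1,\dots,v_n$ be distinct primes. The maximum of $v^\top x$ over the $\ell_4$ sphere is $T^{3/4}$, where $T=\sum_i v_i^{4/3}$. The cube roots of the $v_i$ generate a field of degree $3^n$ [5], and every embedding other than the identity lowers the real part of $T$. So even a linear objective can have an optimal value of exponential algebraic degree. We therefore aim for running time polynomial in the number of correct digits.

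We show that *symmetry of fixed degree suffices for this, without a fixed-support oracle or a constraint qualification*.

### 1.1 A tractable class of symmetric problems

A symmetric polynomial of degree $D$ depends on $x$ only through $\sum_i(x_i,x_i^2,\dots,x_i^D)$, which is a sum of $n$ points on a curve. We allow more general curves.

**Definition 1.** *A semialgebraic set $\Gamma\subseteq\mathbb R^m$ is* graph-like *if each $x\in\mathbb R$ is the first coordinate of finitely many points of $\Gamma$, and all but finitely many $x$ are the first coordinate of at most one.*

Our general problem is

$$z^*=\max\Big\{F(Ax,p):\ y^1,\dots,y^n\in\Gamma,\ \ x_i=y^i_1,\ \ p=\sum_{i=1}^n y^i\in P\Big\}.\tag{2}$$

A formula has *format* at most $\kappa$ if its number of variables, its number of polynomial conditions and its degrees are at most $\kappa$.

**Assumption 1.** *For a fixed constant $\kappa$:*

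*(i) $r,m\le\kappa$;*

*(ii) $\Gamma$ is compact, graph-like and of format at most $\kappa$;*

*(iii) $P\subseteq\mathbb R^m$ is closed and semialgebraic;*

*(iv) $F:\mathbb R^r\times P\to\mathbb R$ is continuous, semialgebraic and convex in its first argument.*

The input consists of $A$ and quantifier-free formulas for $\Gamma$, $P$ and the graph of $F$. Polynomials have rational coefficients and are densely encoded. The number and degrees of those describing $P$ and $F$ are unrestricted. The feasible set may be singular or disconnected.

An algorithm *solves a problem to accuracy $\varepsilon$* if it decides feasibility exactly and, in the feasible case, returns:

- a rational number within $\varepsilon$ of $z^*$; and
- a rational point within distance $\varepsilon$ of an exactly feasible point of value at least $z^*-\varepsilon$.

*Polynomial time* means deterministic bit complexity polynomial in the input size and $\log(1/\varepsilon)$. The degree of the polynomial depends on $\kappa$. It is large, and we make no claim of practicality.

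### 1.2 Literature review

*Fixed-rank optimization.* Exact algorithms enumerate finitely many candidates. They cover matroids [18], sparse PCA [1, 8] and, given the fixed-support oracle, co-monotone sets [13]. From [13] we take the linearization of the objective and the enumeration of orderings of the cost vector. Approximation schemes for low-rank objectives, such as [11], are polynomial in $1/\varepsilon$. Del Pia and Zhou [9] show that linear optimization over pairs of sparse orthonormal vectors is NP-hard, so symmetry under permuting the rows of a matrix is not enough.

*Symmetric polynomial optimization.* By Timofte's degree principle [22], a solvable system of symmetric polynomial conditions of fixed degree has a solution with boundedly many distinct coordinates. Riener [20] gave a short proof. The principle requires a symmetric objective too. In the $\ell_4$ example, all $n$ coordinates of the optimum differ. Kim, Tawarmalani and Richard [15] reduce the convex hull of a permutation-invariant set to that of its sorted part, which must then be found separately.

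*Few constraints.* Problems with a fixed number of quadratic constraints are tractable [3, 6, 12], by arguments that use the linearity of the stationarity equations. For separable nonconvex problems with few constraints, the Shapley–Folkman approach bounds the duality gap but does not close it [2]. Even for projection onto a nonconvex $\ell_\beta$ ball, the methods we know reach stationary points [24] or may leave a duality gap [23].

### 1.3 Contributions and outline

(i) Section 2 gives a degree principle for (2). Some optimal solution splits into a bounded number of blocks, and within each block the coordinates are one algebraic function of the cost coefficients.

(ii) Section 3 proves a Hölder error bound whose exponent does not depend on $n$.

(iii) Section 4 proves our main result: under Assumption 1, problem (2) can be solved to accuracy $\varepsilon$ in polynomial time.

(iv) Section 5 extends this result to eigenvalue constraints. It also shows NP-hardness once we drop convexity, fixed rank, the graph-like property or fixed format.

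(v) Section 6 gives applications.

### 1.4 Notation and tools

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm. Constants in $\mathcal O(\cdot)$ depend only on $\kappa$. In structural statements, formulas may have arbitrary real coefficients. We use the following standard facts [4]. Here $\Delta\ge2$ bounds degrees, and variables include quantified ones.

**(F1)** A formula with $\mathcal O(1)$ variables is equivalent to a quantifier-free formula of degree $\Delta^{\mathcal O(1)}$. Format $\mathcal O(1)$ is preserved. For integer coefficients of $\tau$ bits, the new formula is computable in polynomial time and has coefficients of $\tau\Delta^{\mathcal O(1)}$ bits. A set of format $\mathcal O(1)$ has $\mathcal O(1)$ connected components.

**(F2)** The domain of a real function of one variable and format $\mathcal O(1)$ splits into $\mathcal O(1)$ points and open intervals. On each interval the function is analytic, and either constant or strictly monotone.

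**(F3)** Let $W$ be a bounded set of pairs $(t,w)$, defined with $\mathcal O(1)$ variables, whose projection to $t$ contains some interval $(0,t_1)$. For small $t>0$ there is a differentiable curve with $(t,w(t))\in W$ and $\|\dot w(t)\|\le Ct^{1/N-1}$. The integer $N=\Delta^{\mathcal O(1)}$ depends only on $\Delta$ and $\kappa$, while $C$ may depend on $W$. This follows from cylindrical decomposition and Puiseux expansion.

**(F4)** In $\mathcal O(1)$ variables, polynomial time suffices to list the realizable sign patterns of a family of polynomials, to decide a system, to find an algebraic solution, and to evaluate rational functions there to a given number of bits.

## 2 Optimality conditions

In this section, we linearize (2) and describe an optimal solution by $\mathcal O(1)$ real parameters.

### 2.1 A lifted problem

Let $S\subseteq[-R,R]^q$ be compact and semialgebraic, with $q=\mathcal O(1)$, and let $\Gamma\subseteq[-R,R]^m$. Write $p(s)$ for the last $m$ coordinates of $s$. Let $v_0,\dots,v_n$ be rational functions whose denominators are positive on $[-R,R]^q$. For $w=(s,y^1,\dots,y^n)$, put

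$$\Phi(w)=v_0(s)+\sum_{i=1}^n v_i(s)\,y^i_1,\qquad \rho(w)=\Big\|p(s)-\sum_{i=1}^n y^i\Big\|.$$

The *lifted problem* is

$$\max\{\Phi(w):\ w\in S\times\Gamma^n,\ \rho(w)=0\}.\tag{3}$$

We use the distance $\operatorname{dist}(w,\bar w)=\|s-\bar s\|+\sum_i\|y^i-\bar y^i\|$.

**Proposition 1.** *Under Assumption 1, one can construct in polynomial time an instance of (3) with the same feasible tuples $y$ as (2), such that $F(Ax,p)=\max\{\Phi(s,y): s\in S,\ p(s)=p\}$ for each of them.*

*Proof.* Compute $R_0$ such that $Ax\in[-R_0,R_0]^r$ and $\sum_i y^i\in[-R_0,R_0]^m$ for all $y\in\Gamma^n$. Let $S$ consist of the triples $s=(c,d,p)$ with $p\in P\cap[-R_0,R_0]^m$ and

$$d+c^\top u\le F(u,p)\quad\text{for all }u\in\mathbb R^r,$$

with equality for some $u\in[-R_0,R_0]^r$.

Continuity of $F$ makes $S$ closed. At a point $u$ of equality we have $\pm c_k\le F(u\pm e_k,p)-F(u,p)$, so $S$ is bounded. By (F1), we can compute a quantifier-free description of $S$ and a bound $R$.

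Set $v_0=d$ and $v_i=(A^\top c)_i$, so that $\Phi=d+c^\top Ax$. The claim follows because $F(\cdot,p)$ has a subgradient at $Ax$. □

### 2.2 A multiplier rule

Let $\Gamma$ be graph-like of format $\mathcal O(1)$. By (F1) and (F2), it consists of $\mathcal O(1)$ points over a finite set $E_0\subset\mathbb R$, together with arcs $\{\gamma(x):x\in U_0\}$. Here $U_0$ is a union of $\mathcal O(1)$ disjoint open intervals avoiding $E_0$, the map $\gamma$ is analytic, and $\gamma_1(x)=x$.

Lagrange multipliers need not exist at a singular optimum. They do exist once we disregard $\mathcal O(1)$ coordinate values.

**Lemma 1.** *Let $\Gamma$ be graph-like of format $\mathcal O(1)$, and let $g_1,\dots,g_n:\mathbb R\to\mathbb R$ be continuously differentiable. Suppose that $y\in\Gamma^n$ maximizes $\sum_i g_i(x_i)$ among the tuples in $\Gamma^n$ with the same sum. Then there are $\mu\in\mathbb R^m$ and a set $E\supseteq E_0$ of size $\mathcal O(1)$ such that*

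$$g_i'(x_i)=\mu^\top\gamma'(x_i)\quad\text{whenever }x_i\notin E.$$

*Proof.* Start with $U_0$, $V_0=\mathbb R^m$ and $E=E_0$. We maintain that $U_k$ is open, that $\gamma'(U_k)\subseteq V_k$, and that every $x_i$ lies in $U_k\cup E$. Put

$$V_{k+1}=\operatorname{span}\{\gamma'(x_i):x_i\in U_k\}\subseteq V_k,$$

and stop if $V_{k+1}=V_k$.

Otherwise, let $Z=\{x\in U_0:\gamma'(x)\in V_{k+1}\}$ and let $U_{k+1}$ be its interior. The set $Z$ has format $\mathcal O(1)$ and contains every $x_i\in U_k$. Adding the $\mathcal O(1)$ points of $Z\setminus U_{k+1}$ to $E$ restores the invariant. The dimension of $V_k$ drops at most $m$ times.

At termination, let $J=\{i:x_i\in U_k\}$. The map

$$(\xi_i)_{i\in J}\mapsto\sum_{i\in J}\big(\gamma(\xi_i)-\gamma(x_i)\big)$$

sends a neighborhood of $(x_i)_{i\in J}$ into $V_k$, and its derivative at that point is onto $V_k$. The point maximizes $\sum_{i\in J}g_i(\xi_i)$ on the zero set of this map. The classical Lagrange rule gives $\mu$. □

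The next lemma is a degree principle for curves. As in [20], we optimize an auxiliary symmetric function over a fiber.

**Lemma 2.** *Let $\Gamma$ be graph-like of format $\mathcal O(1)$, not necessarily closed. Every sum of $n$ points of $\Gamma$ is also a sum of $n$ points of $\Gamma$ among which only $\mathcal O(1)$ are distinct.*

*Proof.* Shrink each arc to a compact subarc containing the given points on it. The format stays $\mathcal O(1)$, so we may assume that $\Gamma$ is compact.

On each arc, the functions $\mu^\top\gamma'$ form a space of dimension at most $m$, which contains at most $m$ monomials. Hence some $x^k$ with $k=\mathcal O(1)$ belongs to none of these spaces.

Maximize $\sum_i x_i^{k+1}$ over the tuples with the given sum. By Lemma 1, each $x_i\notin E$ is a zero of $(k+1)x^k-\mu^\top\gamma'(x)$. This analytic function vanishes identically on no arc, so by (F1) it has $\mathcal O(1)$ zeros. Only $\mathcal O(1)$ points of $\Gamma$ lie over these zeros and over $E$. □

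### 2.3 Block structure of an optimal solution

Let $\Psi(y;t,\mu,a,b)$ be the formula stating that $y\in\Gamma$, that $a<y_1<b$, and that

$$\forall\eta>0\ \exists\eta'>0\ \forall\bar y\in\Gamma:\quad \|\bar y-y\|<\eta'\ \Rightarrow\ |\mu^\top(\bar y-y)-t(\bar y_1-y_1)|\le\eta\|\bar y-y\|.$$

It has format $\mathcal O(1)$. If $(a,b)\subseteq U_0$, its solutions are the points $\gamma(x)$ with $x\in(a,b)$ and $\mu^\top\gamma'(x)=t$.

**Theorem 1.** *Let $\Gamma$ satisfy Assumption 1(ii), let $p$ be a sum of $n$ points of $\Gamma$, and let $v_{\pi(1)}\le\dots\le v_{\pi(n)}$ for a permutation $\pi$. The problem*

$$\max\Big\{v^\top x:\ y\in\Gamma^n,\ \sum_i y^i=p\Big\}$$

*has an optimal solution of the following form. There are $\mu\in\mathbb R^m$ and a partition of $\pi(1),\dots,\pi(n)$ into at most $B=\mathcal O(1)$ consecutive blocks, each of one of two types:*

*(i)* constant: *all $y^i$ in the block are equal;*

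*(ii)* moving: *there are $a<b$ such that each $y^i$ in the block is the unique solution of $\Psi(\cdot\,;v_i,\mu,a,b)$.*

*Proof.* Take an optimal solution and apply Lemma 1 with $g_i(x)=v_ix$. Write $\psi=\mu^\top\gamma'$. By (F2), we can enlarge $E$ so that $\psi$ is constant or strictly monotone on every component of $U_0\setminus E$.

Suppose that $\psi$ is constant on a component $I$. All indices with $x_i\in I$ then have the same $v_i$. Apply Lemma 2 to the arc over $I$, replacing their points by points with the same sum and $\mathcal O(1)$ distinct values. The sum of their first coordinates is preserved, and so is the objective. Add the new first coordinates to $E$.

Now every $x_i\notin E$ lies in a component on which $\psi$ is strictly monotone, and satisfies $\psi(x_i)=v_i$.

If $v_i<v_j$, then $x_i\le x_j$, since otherwise exchanging $y^i$ and $y^j$ improves the objective. By permuting points among indices with equal $v_i$, we can therefore sort $x$ by $\pi$. By then permuting points among indices with equal $x_i$, we make equal points consecutive. Both operations preserve optimality and the equations $\psi(x_i)=v_i$ for $x_i\notin E$.

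Each point over $E$ now gives a constant block. Each occupied component $(a,b)$ of $U_0\setminus E$ gives a moving block. □

## 3 A dimension-free error bound

Our algorithm will produce a point with small residual $\rho$. For general polynomial systems this says little about the distance to feasibility. For example, the system $x_2=x_1^2,\dots,x_n=x_{n-1}^2,\ x_n=0$ has points with residual $t^{2^{n-1}}$ at distance at least $t$ from its only solution. In this section, we show that symmetry excludes such behavior.

**Theorem 2.** *Let $\Gamma$ satisfy Assumption 1(ii), and let $S$ be as in (3), defined by polynomials of degree at most $\Delta$. Suppose that the coefficients describing both sets are integers of at most $\tau$ bits. There are*

$$\alpha=\Delta^{-\mathcal O(1)},\qquad t_0=2^{-(\tau+\log n)\Delta^{\mathcal O(1)}}$$

*such that every $\bar w\in S\times\Gamma^n$ with $\rho(\bar w)\le t_0$ lies within distance $(2/\alpha)\rho(\bar w)^\alpha$ of a feasible point of (3).*

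The route through a slope inequality is classical [10, 16]. The new step is to use Lemma 2 to reduce that inequality to dimension $\mathcal O(1)$.

For $w$ with $\rho(w)>0$, define the unit vector $e=(p(s)-\sum_i y^i)/\rho(w)$. Put

$$d_\Gamma(y,e)=\limsup_{\Gamma\ni\bar y\to y}\frac{[e^\top(\bar y-y)]_+}{\|\bar y-y\|},\qquad d_S(s,e)=\limsup_{S\ni\bar s\to s}\frac{[e^\top(p(s)-p(\bar s))]_+}{\|\bar s-s\|},$$

with value $0$ at isolated points. The *slope*

$$\sigma(w)=\max\{d_S(s,e),\,d_\Gamma(y^1,e),\dots,d_\Gamma(y^n,e)\}$$

is the fastest rate at which moving one component of $w$ decreases $\rho$.

**Lemma 3.** *There are $\alpha$ and $t_0$ of the sizes stated in Theorem 2 such that $\sigma(w)\ge\rho(w)^{1-\alpha}$ whenever $0<\rho(w)\le t_0$.*

*Proof.* We proceed in three parts.

**Part I: few distinct points.** All $y^i$ belong to $\{y\in\Gamma:d_\Gamma(y,e)\le\sigma(w)\}$. This set is graph-like and has format $\mathcal O(1)$, with $e$ and $\sigma(w)$ as coefficients. Apply Lemma 2 to it. The resulting tuple has the same sum and $\mathcal O(1)$ distinct points. Thus $\rho$ and $e$ are unchanged, and the slope does not increase.

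It therefore suffices to fix positive multiplicities $n_1,\dots,n_k$ with sum $n$ and $k=\mathcal O(1)$. We consider $w=(s,y^1,\dots,y^k)$ with $\rho(w)=\|p(s)-\sum_j n_jy^j\|$. Both $\rho$ and $\sigma$ are now defined by formulas with $\mathcal O(1)$ variables and coefficients of $\mathcal O(\tau+\log n)$ bits.

**Part II: the exponent.** Let $\sigma_{\min}(t)=\inf\{\sigma(w):\rho(w)=t\}$. By semialgebraicity, the level sets of $\rho$ are either empty for all small $t>0$ or nonempty for all small $t>0$. In the first case, $\sigma_{\min}(t)=\infty$ for small $t$.

In the second case, (F3) gives a curve with

$$\rho(w(t))=t,\qquad \sigma(w(t))\le\sigma_{\min}(t)+t,\qquad \|\dot w(t)\|\le Ct^{1/N-1},$$

where $N=\Delta^{\mathcal O(1)}$. Using the points $w(t-\eta)$, $\eta\downarrow0$, in the definitions of $d_S$ and $d_\Gamma$ gives

$$e^\top p(\dot s)\le d_S(s,e)\|\dot s\|,\qquad -e^\top\dot y^j\le d_\Gamma(y^j,e)\|\dot y^j\|.$$

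Differentiating $\rho(w(t))=t$, we obtain

$$1=e^\top\Big(p(\dot s)-\sum_j n_j\dot y^j\Big)\le(\sigma_{\min}(t)+t)\,C't^{1/N-1},$$

where $C'$ may depend on the instance. Set $\alpha=1/(2N)$. In both cases, $\sigma_{\min}(t)\ge t^{1-\alpha}$ for all sufficiently small $t>0$.

**Part III: the threshold.** Consider the set of bad levels

$$\{t\in(0,1):\ \exists w\text{ with }\rho(w)=t\text{ and }\sigma(w)^{2N}<t^{2N-1}\}.$$

By (F1), it is described by univariate integer polynomials with coefficients of $(\tau+\log n)\Delta^{\mathcal O(1)}$ bits. If it is nonempty, its infimum is a root of one of them, and is positive by Part II. Cauchy's root bound shows that the infimum exceeds some $t_0=2^{-(\tau+\log n)\Delta^{\mathcal O(1)}}$. The same $\alpha$ and $t_0$ serve for all multiplicities. □

*Proof of Theorem 2.* Let $w$ minimize

$$\rho(w)^\alpha+\tfrac\alpha2\operatorname{dist}(w,\bar w)$$

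over the compact set $S\times\Gamma^n$. Comparison with $\bar w$ gives $\rho(w)\le t_0$ and $\operatorname{dist}(w,\bar w)\le(2/\alpha)\rho(\bar w)^\alpha$.

Suppose that $\rho(w)>0$. By Lemma 3, there are moves of length $\eta\to0$ that decrease the first term by

$$\big(\alpha\rho(w)^{\alpha-1}\sigma(w)-o(1)\big)\eta\ge(\alpha-o(1))\eta.$$

They increase the second term by at most $\alpha\eta/2$, contradicting minimality. Hence $\rho(w)=0$. □

## 4 Polynomial-time solvability

Theorem 1 leaves $\mathcal O(1)$ real parameters. However, the constraints on them involve sums of $n$ algebraic functions, and such sums can have exponential degree. We handle this in three steps.

**Step 1.** Replace each algebraic function by a piecewise rational function of low degree.

**Step 2.** Enumerate the pieces, orderings and blocks, and solve each resulting problem in fixed dimension.

**Step 3.** Use Theorem 2 to show that the answer is close to an exactly feasible point.

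### 4.1 Piecewise rational approximation

We need the following special case of a theorem of Renegar.

**Theorem 3 ([19]).** *Fix a format. There is a real-number algorithm, using arithmetic operations and comparisons, with the following input and output. The input is a formula of that format with real coefficients, together with $0<\delta<R'$. The output is a finite set of points, each within $\delta$ of a solution, and it is nonempty if some solution has norm at most $R'$. The algorithm takes $\mathcal O(\log\log(3+R'/\delta))$ operations, whatever the coefficients.*

Short Newton-type computations have been used before to evaluate sums of square roots [21]. We use the short computation to bound degrees uniformly in the parameters.

**Lemma 4.** *Given $\Gamma$ satisfying Assumption 1(ii) and a rational $\delta\in(0,1)$, one can construct in polynomial time a decision tree that tests signs of polynomials in $\xi=(t,\mu,a,b)$ and behaves as follows. If $\Psi(\cdot\,;\xi)$ has no solution, then $\xi$ reaches a leaf marked "none". Otherwise, it reaches a leaf carrying a rational map $h$ such that $h(\xi)$ is defined and lies within $\delta$ of a solution.*

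*Proof.* Eliminate the quantifiers from $\Psi$. As a formula in $y$, it has coefficients that are polynomials in $\xi$ of degree $\mathcal O(1)$. All its solutions lie in $\Gamma$, so they have norm less than $R'=mR+1$.

Run the algorithm of Theorem 3 symbolically. Store each value as an unreduced fraction of polynomials in $\xi$, and branch at every comparison. Stop each branch at the operation bound $T=\mathcal O(\log\log(3+R'/\delta))$. At a leaf, retain the first output if there is one.

The tree has $2^{\mathcal O(T)}$ nodes. One operation at most doubles the largest degree. It also at most doubles the largest coefficient length, up to an additive term logarithmic in the number of monomials. Since $2^{\mathcal O(T)}$ is polynomial in $\log(R'/\delta)$ and there are $\mathcal O(1)$ variables, the construction takes polynomial time.

The algorithm never divides by zero, so all stored denominators are nonzero along the branch that $\xi$ follows. □

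No bound on $\mu$ is needed here. This matters because multipliers can be arbitrarily large near singular points.

### 4.2 The algorithm

**Theorem 4.** *If $\Gamma$ satisfies Assumption 1(ii), then the lifted problem (3) can be solved to accuracy $\varepsilon$ in polynomial time.*

*Proof.* We first build a family of systems and then verify it.

**Part I: construction.** By (F1), the denominators of the $v_i$ have computable positive lower bounds of polynomial bit length on $[-R,R]^q$. So we can compute a number $\Lambda\ge1$ that bounds both $|\Phi|$ and its Lipschitz constant on $[-R,R]^q\times[-R-1,R+1]^{mn}$. Choose $\delta\in(0,1)$, of polynomial bit length, such that

$$2n\delta\le t_0,\qquad n\delta+\tfrac2\alpha(2n\delta)^\alpha\le\frac{\varepsilon}{4\Lambda}.\tag{4}$$

Introduce the $\mathcal O(1)$ real variables

$$\theta=\big(s,\mu,(a_j,b_j,\bar y^j)_{j\in[B]}\big).$$

For every $i\in[n]$ and $j\in[B]$, substitute $\xi_{ij}=(v_i(s),\mu,a_j,b_j)$ into every test of the tree from Lemma 4. Add all differences $v_i(s)-v_k(s)$, and clear the positive denominators. By (F4), we can list the realizable sign patterns of these polynomials.

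On $S$, a sign pattern determines the leaf reached by each $\xi_{ij}$. It also determines a permutation $\pi$ sorting $v_1(s),\dots,v_n(s)$, with ties broken by index.

For each pattern, enumerate the partitions of $\pi$ into at most $B$ consecutive blocks, and the types of the blocks. There are at most $(2n+2)^B$ choices. For an index $i$ in block $j$, define $h^i(\theta)$ as follows:

- If the block is constant, let $h^i(\theta)=\bar y^j$.
- If it is moving, let $h^i(\theta)$ be the map at the leaf of $\xi_{ij}$, evaluated at $\xi_{ij}$. Discard the choice if that leaf is marked "none".

Each remaining choice gives the system

$$\theta\text{ has the chosen sign pattern},\quad s\in S,\quad \bar y^j\in\Gamma\ \ (j\in[B]),\quad \Big\|p(s)-\sum_i h^i(\theta)\Big\|\le n\delta,\tag{5}$$

with objective $\Phi(s,h^1(\theta),\dots,h^n(\theta))$. A sum of $n$ rational functions of polynomial degree has polynomial degree. Since there are $\mathcal O(1)$ variables, each system has polynomial size.

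**Part II: an optimum is represented.** Suppose that (3) is feasible, and let $s^*$ belong to an optimal solution. Apply Theorem 1 to $p(s^*)$, the costs $v_i(s^*)$ and their sorting permutation. This yields an optimal solution $(s^*,y^*)$, together with blocks and parameters $\theta^*$. Unused parameters are filled in arbitrarily, with $\bar y^j\in\Gamma$.

In a moving block the solution of $\Psi$ is unique, so Lemma 4 gives $\|h^i(\theta^*)-y^{*i}\|\le\delta$. Hence $\theta^*$ satisfies one of the systems (5), with value at least $z^*-\Lambda n\delta\ge z^*-\varepsilon/4$.

**Part III: every solution is nearly feasible.** Let $\theta$ satisfy any system (5). Each $h^i(\theta)$ is within $\delta$ of some $y^i\in\Gamma$, so $\rho(s,y)\le2n\delta$. By Theorem 2 and (4), there is a feasible point $w^\circ$ of (3) with

$$\operatorname{dist}\big((s,h(\theta)),w^\circ\big)\le\frac{\varepsilon}{4\Lambda},\qquad \big|\Phi(w^\circ)-\Phi(s,h(\theta))\big|\le\frac\varepsilon4.$$

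**Part IV: output.** By Parts II and III, problem (3) is feasible exactly when some system (5) is. We test this by (F4).

In the feasible case, bisection on the objective finds a solution $\theta$ whose value is within $\varepsilon/4$ of the supremum over all systems. That value lies in $[z^*-\varepsilon/2,\,z^*+\varepsilon/4]$, and the associated feasible point has $\Phi(w^\circ)\ge z^*-3\varepsilon/4$. Return rational approximations of $(s,h(\theta))$ and of its value, with error at most $\varepsilon/2$. □

Proposition 1 and Theorem 4 give our main result.

**Theorem 5.** *Under Assumption 1, problem (2) can be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* The two problems have the same optimal value, and every feasible point of (3) satisfies $F(Ax,p)\ge\Phi(w)$. □

**Corollary 1.** *Fix $r$ and $D$. Let $f$ be a convex polynomial and let*

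$$\mathcal X=\{x\in[-R,R]^n:\ q_1(x)\ge0,\dots,q_J(x)\ge0,\ \|x\|_0\le k\},$$

*where the $q_j$ are symmetric polynomials of degree at most $D$ and all data are rational. Then (1) can be solved to accuracy $\varepsilon$ in polynomial time.*

*Proof.* Each $q_j$ is a polynomial of degree at most $D$ in the first $D$ power sums. We find that polynomial by solving a linear system with $\mathcal O(1)$ unknowns. Take

$$\Gamma=\{(x,x^2,\dots,x^D,1):|x|\le R\}\cup\{0\}.$$

The last coordinate of $\sum_i y^i$ is at least the support size $\|x\|_0$, and equality is attainable. So all constraints become closed conditions on $p$, and Theorem 5 applies. □

## 5 Beyond vectors, and the limits of tractability

### 5.1 Eigenvalue constraints

Let $A_1,\dots,A_r$ be rational symmetric $n\times n$ matrices, and write $\mathcal A(Y)=(\operatorname{tr}A_kY)_{k\in[r]}$. Consider

$$\max\Big\{F(\mathcal A(Y),p):\ Y=Y^\top\text{ has eigenvalues }y^1_1,\dots,y^n_1,\ \ y\in\Gamma^n,\ \ p=\sum_i y^i\in P\Big\}.\tag{6}$$

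The matrices $A_k$ need not commute. After linearization, the costs become the eigenvalues $\lambda_1(c)\ge\dots\ge\lambda_n(c)$ of $M(c)=\sum_k c_kA_k$. We approximate them by rational functions, using a version of Newman's approximation of the sign function [17].

**Lemma 5.** *Fix $r$. Given $R$ and a rational $\eta\in(0,1/4]$, one can compute in polynomial time rational functions $\tilde\lambda_1,\dots,\tilde\lambda_n$ that have positive denominators and satisfy $|\tilde\lambda_k-\lambda_k|\le3\eta$ on $[-R,R]^r$.*

*Proof.* Choose an integer $H\ge2\|M(c)\|_F+n+1$ valid on the box, and put $\zeta=\eta/(2nH)$. Take the least integers $K$ and $\ell$ with $2^K\eta\ge H$ and $9^{-\ell}\le\zeta$. Define

$$G(t)=\prod_{j=0}^K(t+2^j\eta)^{2\ell},\qquad Z(t)=\frac{G(t)}{G(t)+G(-t)}.$$

The denominator is positive on $\mathbb R$, and $0\le Z\le1$. For $t\in[\eta,H]$, every ratio $|t-2^j\eta|/(t+2^j\eta)$ is at most $1$, and one is at most $1/3$. Hence $Z(t)\ge1-\zeta$ and $Z(-t)\le\zeta$.

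The following functions approximately count the eigenvalues above and below $t$:

$$N^+(t)=\sum_jZ(\lambda_j-t-\eta),\qquad N^-(t)=\sum_jZ(t-\lambda_j-\eta).$$

Set

$$W_k(t)=Z\big(k-\tfrac12-N^+(t)\big)\,Z\big(n-k+\tfrac12-N^-(t)\big),\qquad \tilde\lambda_k=\frac{\sum_i\lambda_iW_k(\lambda_i)}{\sum_iW_k(\lambda_i)}.$$

Since $n\zeta\le1/4$, we have $N^+(\lambda_k)\le k-\frac34$ and $N^-(\lambda_k)\le n-k+\frac14$. Thus $W_k(\lambda_k)\ge(1-\zeta)^2\ge\frac12$.

If $\lambda_i\le\lambda_k-2\eta$, then $N^+(\lambda_i)\ge k-\frac14$. If $\lambda_i\ge\lambda_k+2\eta$, then $N^-(\lambda_i)\ge n-k+\frac34$. In both cases $W_k(\lambda_i)\le\zeta$. It follows that $|\tilde\lambda_k-\lambda_k|\le2\eta+2n\zeta H=3\eta$.

It remains to express $\tilde\lambda_k$ in terms of $c$. For polynomials $a(c,t)$ and $b(c,t)>0$,

$$\sum_i\frac{a(c,\lambda_i)}{b(c,\lambda_i)}=\frac{\operatorname{tr}\big(a(c,M(c))\operatorname{adj}b(c,M(c))\big)}{\det b(c,M(c))}.$$

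Apply this identity first to $N^\pm$, with their argument as an extra parameter, and then to the two sums defining $\tilde\lambda_k$. All denominators are positive on the box, and all degrees and coefficient lengths are polynomial. The number of variables is fixed, so interpolation computes the determinants and adjugates in polynomial time. □

**Theorem 6.** *Under Assumption 1, problem (6) can be solved to accuracy $\varepsilon$ in polynomial time.*

*Proof.* Construct $S$ as in Proposition 1, with $R_0$ now bounding $\mathcal A(Y)$. By the classical trace inequality, the maximum of $\operatorname{tr}M(c)Y$ over symmetric matrices with eigenvalues $x$ is $\max_\pi\sum_i\lambda_i(c)x_{\pi(i)}$. The constraints are permutation-invariant. So $z^*$ is the maximum of $d+\sum_i\lambda_i(c)x_i$ over the feasible set of (3).

Replace $\lambda_i$ by $\tilde\lambda_i$ and apply Theorem 4 with accuracy $\eta$. We obtain rational $(\hat c,\hat y)$ within $\eta$ of the corresponding components of a feasible point $(c^\circ,d^\circ,p^\circ,y^\circ)$ with

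$$d^\circ+\sum_i\lambda_i(c^\circ)x_i^\circ\ge z^*-(1+6nR)\eta.$$

Compute a rational orthogonal matrix $U$ with $\|U^\top M(\hat c)U-\operatorname{Diag}\lambda(\hat c)\|_F\le\eta$. Jacobi's method does this in polynomial time. An exact rotation multiplies the squared off-diagonal norm by at most $1-2/(n(n-1))$, and we replace it by a sufficiently close rational rotation.

By the Hoffman–Wielandt inequality,

$$\|U^\top M(c^\circ)U-\operatorname{Diag}\lambda(c^\circ)\|_F\le\eta+2\|M(c^\circ-\hat c)\|_F.$$

The matrix $Y^\circ=U\operatorname{Diag}(x^\circ)U^\top$ is therefore feasible and satisfies

$$F(\mathcal A(Y^\circ),p^\circ)\ge d^\circ+\operatorname{tr}M(c^\circ)Y^\circ\ge z^*-C\eta,$$

for a computable $C\ge2+6nR$ of polynomial bit length that does not depend on $\eta$. Take $\eta=\min\{1/4,\varepsilon/C\}$. Return $U\operatorname{Diag}(\hat x)U^\top$, $\hat y$ and the computed value. □

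### 5.2 Necessity of the assumptions

**Proposition 2.** *Solving (2) to accuracy $\varepsilon$, with $\varepsilon$ given in binary, is NP-hard if any one of the following requirements is dropped:*

*(i) convexity of $F$ in its first argument;*

*(ii) the bound on $r$;*

*(iii) the graph-like property of $\Gamma$;*

*(iv) the bound on the format of $\Gamma$.*

*Proof.* Let $a_1,\dots,a_n$ be positive integers with maximum $W$.

(i) Maximize $-(a^\top x)^2$ over $\{-1,1\}^n$. The value is $0$ if $a$ is a yes-instance of PARTITION, and at most $-1$ otherwise.

(ii) Let $A$ be the signed edge–vertex incidence matrix of a graph. The maximum of $\|Ax\|^2$ over $\{-1,1\}^n$ is four times its maximum cut.

(iii) Take $\Gamma=\{(x,x^2,\pm x):|x|\le1\}$, $P=\{p:p_3=0\}$ and $\bar a=a/W$. Maximize

$$2\bar a^\top x-p_2=\|\bar a\|^2-\|x-\bar a\|^2.$$

A vector $x\in[-1,1]^n$ is feasible exactly when some signed sum of its entries vanishes. The value is $\|\bar a\|^2$ for a yes-instance of PARTITION. Otherwise, by the Cauchy–Schwarz inequality, it is at most $\|\bar a\|^2-1/(nW^2)$.

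(iv) Given a SUBSET SUM target $b\ge0$, choose an integer $M>nW+n+b$. Let $\Gamma=\{M^i,\,M^i+a_i:i\in[n]\}$ and $P=\{b+\sum_iM^i\}$. Comparing digits in base $M$ shows that the problem is feasible exactly when a subset of the $a_i$ sums to $b$. □

## 6 Applications

Throughout this section, $r$ and the rational exponent $\beta>0$ are fixed. Each problem in Table 1 satisfies Assumption 1, so it can be solved globally to accuracy $\varepsilon$ in polynomial time. In the first three rows, $x$ ranges over a compact interval containing all feasible coordinates.

**Table 1.** Instances of Theorems 5 and 6.

| Problem | Points of $\Gamma$ | Constraints | $F(u,p)$ |
|---|---|---|---|
| Projection onto an $\ell_\beta$ ball | $(x,x^2,\lvert x\rvert^\beta)$ | $p_3\le b$ | $2u-p_2$ |
| $\ell_\beta$-constrained PCA | $(x,x^2,\lvert x\rvert^\beta)$ | $p_2=1,\ p_3\le b$ | $\lVert u\rVert^2$ |
| Prescribed first four moments | $(x,x^2,x^3,x^4)$ | $p=b$ | convex polynomial in $u$ |
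| Rank-$k$ projectors, via (6) | $0$ and $1$ | $p=k$ | convex polynomial in $u$ |

### 6.1 Nonconvex projections

Minimizing $\|x-a\|^2$ amounts to maximizing $2a^\top x-\sum_i x_i^2$, which is a rank-one instance of (2). For $\beta<1$, the first row thus gives a global algorithm for the projection problem studied in [23, 24]. To our knowledge, no guarantee polynomial in $n$ and $\log(1/\varepsilon)$ was known for it.

The same argument projects onto every set in Corollary 1. With Theorem 6, it also projects a symmetric matrix onto a Schatten-$\beta$ ball.

### 6.2 PCA with continuous sparsity constraints

For $\beta=1$, the second row is the first-component problem of SCoTLASS [14] on a covariance matrix $A^\top A$ of rank $r$. One may replace $|x|^\beta$ by a piecewise polynomial penalty with a fixed number of pieces and fixed degree, such as SCAD [7]. One may also add nonnegativity, a cardinality constraint or a linear term. None of these variants needs a separate solver for a fixed support.

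### 6.3 Subspace selection with several criteria

The last row selects a $k$-dimensional subspace that maximizes a convex polynomial of the variances it captures from $r$ covariance matrices. These matrices may have full rank, and both $n$ and $k$ are part of the input.
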